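# The Average Scenario Is Nearly Optimal for Min–Max Regret Independent Sets on Bounded-Degree Trees with Narrow Random Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under interval uncertainty, the min–max regret variant of the maximum weighted independent set problem is NP-hard on trees. The algorithm based on the average scenario has worst-case ratio 2 on trees, just as on general graphs. This paper shows that trees do differ from general graphs when the intervals are narrow and randomly placed. Suppose that all widths are at most $\varepsilon$, and that the lower endpoints are independent, with densities on $[0,1]$ bounded above and away from zero. Then, on every tree of bounded degree, the expected maximal regret of the algorithm is at most $1+\mathcal O(\varepsilon^c)$ times the expected optimum, regardless of the size of the tree. A lower bound computable in linear time certifies this accuracy. The exponent $c>0$ depends on the degree and density bounds, and it cannot be made universal. If the densities are also uniformly Lipschitz, the ratio of the expected deterministic and randomized optima tends to exactly $3/2$ as $\varepsilon\to0$. In contrast, on bipartite graphs with a sufficiently large fixed degree bound, the ratio of the algorithm can remain close to 2 however small $\varepsilon$ is.

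**Keywords:** independent set; min–max regret; interval uncertainty; tree; average scenario; smoothed analysis

## 1. Introduction

The maximum weighted independent set (MWIS) problem asks for a heaviest set of pairwise non-adjacent vertices in a graph. Under *interval uncertainty*, only an interval is known for each weight, and a *scenario* picks one value from each interval. The *regret* of an independent set in a scenario is the amount by which it falls short of the optimum. The *min–max regret* variant asks for a set whose maximal regret is smallest.

Klobučar and Manger [1] proved that this variant is NP-hard on trees. They also studied the *simple algorithm*, which solves the conventional problem for the *average scenario* formed by the interval midpoints. Its approximation ratio is at most 2 on all graphs [2,3], and they gave a tree on which 2 is attained. On small random trees, however, they measured a mean ratio of 1.12.

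These findings suggest a question. Trees do not make the simple algorithm more accurate in the worst case, but do they make it more accurate on typical data? We study this for randomly placed intervals of width at most $\varepsilon$. For a fixed graph, the problem becomes trivial with high probability as $\varepsilon\to0$. The real issue is uniformity in the size of the graph, because a large graph contains many near ties, and small uncertainties can accumulate.

We let an adversary choose a tree of bounded degree, the widths, and the densities of the independent lower endpoints. The densities must stay between two positive constants on $[0,1]$. The results are as follows.

- The ratio of the expected maximal regret of the algorithm to the expected optimum is $1+\mathcal O(\varepsilon^c)$, uniformly over such instances (Theorem 1).
- For uniformly Lipschitz densities, randomization reduces the expected optimum by a factor tending to $3/2$ (Theorem 2).
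- No single exponent $c>0$ works for all degree and density bounds (Theorem 3).
- On bipartite graphs with a large fixed degree bound, the ratio can stay close to 2 as $\varepsilon\to0$, even for uniform densities and equal widths (Theorem 4).

The closest earlier work concerns instance-dependent guarantees for the average scenario. Chassein and Goerigk [4] obtained such guarantees from a lower bound on the optimum. Gilbert and Spanjaard [5] improved that bound to the value of the randomized problem of Mastin, Jaillet and Chin [6]. In the setting of Theorem 2, even the improved bound recovers asymptotically only two thirds of the expected optimum. The linear-time bound of Section 2 recovers asymptotically all of it. Recent results in [7] concern worst-case inapproximability for other regret problems. We know of no earlier probabilistic guarantee for the problem considered here.

Our random model is a restricted form of the smoothed model of Beier and Vöcking [8]. The conventional MWIS problem with random weights was analyzed in [9] through long-range independence, a property that fails for larger degrees. We avoid that property by bounding a sum of *squared* influences. The idea of bounding influences by the variance of a bounded quantity is due to Aizenman and Wehr [10]. Influence bounds on arbitrary trees were obtained for random independent sets in [11], and the stability of other random optimization problems is studied in [12,13].

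Section 2 develops the lower bound. Section 3 introduces random instances and estimates how uncertainty propagates. Sections 4–7 prove the four theorems in turn, and Section 8 concludes.

## 2. Critical Vertices

Each vertex $v$ has an interval $[l_v,u_v]\subset[0,\infty)$, with width $h_v=u_v-l_v$ and midpoint $m_v$. A scenario is a real vector $s$ with $s_v\in[l_v,u_v]$. We write $s(X)=\sum_{v\in X}s_v$, and similarly for other vectors. The conventional optimum under $s$ is $F^*(s)$.

**Definition 1.** *The maximal regret of an independent set $X$ is $R(X)=\max_s(F^*(s)-s(X))$, and $opt=\min_X R(X)$. The randomized optimum $opt_{\rm rand}$ is the minimum of $\max_s(F^*(s)-\mathbb E_X\,s(X))$ over all probability distributions on independent sets.*

Clearly $opt_{\rm rand}\le opt$. Maximizing first over scenarios gives

$$R(X)=\max_Y\Big\{m(Y)-m(X)+\tfrac12h(X\triangle Y)\Big\},\tag{1}$$

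where $Y$ ranges over independent sets. Only extreme scenarios matter, so for integer endpoints this is the problem from [1].

Now let the graph be a rooted tree $T$ with $n$ vertices. Denote the subtree rooted at $v$ by $T_v$, and the parent of $v$ by $p(v)$. The condition $p(v)\notin X$ is regarded as true at the root. With $x^\pm=\max\{\pm x,0\}$, the usual dynamic program [9,14] can be written as

$$z_v(s)=s_v-\sum_{w:\,p(w)=v}a_w(s),\qquad a_v(s)=z_v(s)^+.$$

It builds a set $X(s)$ from the root downwards, selecting $v$ if $z_v(s)>0$ and $p(v)\notin X(s)$.

For any independent set $X$ we have $s(X)=\sum_{v\in X}z_v+\sum_{p(w)\in X}a_w$. Therefore

$$\sum_v a_v(s)-s(X)=\sum_{v\in X}z_v(s)^-+\sum_{v\notin X,\ p(v)\notin X}z_v(s)^+.\tag{2}$$

The right side is non-negative and vanishes for $X(s)$. Hence $X(s)$ is optimal, $F^*(s)=\sum_va_v(s)$, and (2) is a formula for regret. The simple algorithm returns $\bar X=X(m)$.

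Underlines and overlines will denote minima and maxima over all scenarios. Let $\underline S_v$ and $\overline S_v$ be the sums of $\underline a_w=\underline z_w^{\,+}$ and $\overline a_w=\overline z_w^{\,+}$ over the children of $v$. Then

$$\underline z_v=l_v-\overline S_v,\qquad \overline z_v=u_v-\underline S_v,\qquad W_v:=\overline z_v-\underline z_v=h_v+\overline S_v-\underline S_v.\tag{3}$$

**Definition 2.** *A vertex is dead if $\overline z_v\le0$, safe if $\underline z_v>0$, and critical otherwise. A block is a component of the forest left by deleting the dead vertices. A block is crowded if it has at least two critical vertices. Let $B$ be the sum of $W_v$ over the critical vertices of crowded blocks.*

We write $\chi_v$ for the indicator that $v$ is critical.

**Proposition 1.** *On every tree, both $opt$ and $opt_{\rm rand}$ are the sums of their values on the blocks. Moreover,*

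$$R(\bar X)-B\le opt\le R(\bar X)\le\sum_v\chi_vW_v .$$

*The lower bound can be computed with $\mathcal O(n)$ arithmetic operations.*

**Proof.** Put $X=\bar X$ in (2). The term of $v$ can be nonzero only if exactly one of $z_v(s)$ and $z_v(m)$ is positive. In that case $v$ is critical and the term is at most $W_v$. This proves the last inequality.

We next recall a standard domination argument (see [15]). Given $X$, let $s$ equal $u$ on $X$ and $l$ elsewhere, and put $Y=X(s)$. Every scenario $s'$ satisfies

$$s'(Y)-s'(X)\ge l(Y\setminus X)-u(X\setminus Y)=s(Y)-s(X)\ge0.$$

Thus both optima can be attained using only sets of the form $X(s)$, which contain no dead vertices.

Dead vertices always have $a_v=0$. Hence the dynamic program acts on each block $Q$ as it would on $Q$ alone, and $F^*(s)$ is the sum of the block optima. The blocks are mutually non-adjacent and their scenarios vary independently, so both robust optima are additive.

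If $Q$ is not crowded, then $X(s)\cap Q$ takes at most two values, say $Y=\bar X\cap Q$ and $Y'$. Their maximal regrets in $Q$ are

$$\big(m(Y')-m(Y)+\tfrac12h(Y\triangle Y')\big)^+\quad\text{and}\quad\big(m(Y)-m(Y')+\tfrac12h(Y\triangle Y')\big)^+.$$

Since $m(Y)\ge m(Y')$, the set $Y$ is optimal in $Q$. In a crowded block, the maximal regret of $\bar X\cap Q$ is at most $\sum_{v\in Q}\chi_vW_v$. Summation gives $R(\bar X)-opt\le B$.

Finally, $B$ is computed from (3), and $R(\bar X)$ requires one further run of the dynamic program [1, Proposition 3]. □

## 3. Random Instances

By Proposition 1, the simple algorithm can lose only where critical vertices meet. We now prepare to show that such meetings are rare.

**Definition 3.** *Let $b\ge2$ and $\varphi\ge1$. A $(b,\varphi,\varepsilon)$-random instance consists of:*

- *a fixed rooted tree with $n\ge2$ vertices and at most $b$ children per vertex;*
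- *fixed widths $h_v\in[0,\varepsilon]$, not all zero;*
- *independent lower endpoints $l_v\in[0,1]$, whose densities lie between $1/\varphi$ and $\varphi$ on $[0,1]$.*

The optimum for the average scenario is almost surely unique, so tie-breaking is irrelevant. Put

$$H=\sum_vh_v^2,\qquad \eta=\frac1{10\varphi b},\qquad \varepsilon_0=\frac{\eta}{2b}.$$

In Sections 3–5 we assume $\varepsilon\le\varepsilon_0$. The letters $C$ and $c$ denote positive constants that depend only on $b$ and $\varphi$ and may change between occurrences. For a random or deterministic vector $Z$, put $\|Z\|^2=\sum_v\mathbb EZ_v^2$.

By (3), $v$ is critical exactly when $l_v\in(\overline S_v-W_v,\overline S_v]$. This window does not depend on $l_v$, so

$$\mathbb E[\chi_v\mid l_x,\ x\ne v]\le\varphi W_v.\tag{4}$$

For $t\in[0,1]$, let $s^t_v=l_v+th_v$ at even depths and $s^t_v=u_v-th_v$ at odd depths. For $x\in T_v$, let $I_t(x,v)$ be the indicator that $z_y(s^t)>0$ for all $y$ strictly between $x$ and $v$. It equals 1 if there are no such vertices.

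This indicator depends on $T_x$ only through $a_x$. Let $\gamma_t(x,v)$ be the supremum, over $\alpha\ge0$, of its expectation when $a_x$ is replaced by the constant $\alpha$. For $y$ on the path from $x$ to $v$ we have $I_t(x,v)\le I_t(x,y)I_t(y,v)$. Conditioning on the endpoints in $T_y$ gives

$$\mathbb E[I_t(y,v)\mid l_w,\ w\in T_y]\le\gamma_t(y,v),\qquad \gamma_t(x,v)\le\gamma_t(x,y)\gamma_t(y,v).\tag{5}$$

Let $T_v(r)$ be the set of vertices of $T_v$ at distance $r$ from $v$.

**Proposition 2.** *There is $\rho=\rho(b,\varphi)\in(0,1)$ such that, for all $t$, $v$ and $r$,*

$$\sum_{x\in T_v(r)}\gamma_t(x,v)^2\le C\rho^{2r}.$$

**Proof.** Fix $t$, $v$ and a child $w$ of $v$, and work in the scenario $s^t$. For $x\in T_w$, let $g_x(\alpha)$ be the expectation of $I_t(x,v)$ with $a_x$ replaced by $\alpha$. Put

$$\gamma_x=\gamma_t(x,v)=\sup g_x,\qquad G_x=\int_{2\eta}^{1-2\eta}g_x(\alpha)\,d\alpha.$$

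*Step 1: $\sum_{x\in T_w}G_x^2\le C$.* With the endpoints outside $T_x$ fixed, $a_w$ is obtained from $a_x$ by composing maps of the form $\alpha\mapsto(\text{const}-\alpha)^+$. The composition is monotone, in a direction determined by the parity of the distance. Its slope has absolute value 1 wherever $I_t(x,v)=1$. Its expectation $A_x(\alpha)$ is therefore monotone, and $|A_x(1-2\eta)-A_x(2\eta)|\ge G_x$.

Let $S$ be the sum of the values $a$ at the children of $x$, and let $\theta=s^t_x-l_x\in[0,\varepsilon]$. Then

$$\psi_x(\lambda):=\mathbb E[a_w\mid l_x=\lambda]=\mathbb E\,A_x\big((\lambda+\theta-S)^+\big).$$

With probability at least $\pi=(\varepsilon_0/\varphi)^b$, all children of $x$ have lower endpoints at most $\varepsilon_0$, and then $S\le\eta$. By monotonicity,

$$|\psi_x(\lambda')-\psi_x(\lambda)|\ge\pi G_x\qquad\text{for }\lambda\le\eta,\ \lambda'\ge1-\eta.$$

Each of these two ranges has probability at least $\eta/\varphi$. Hence $\operatorname{Var}\psi_x(l_x)\ge(\eta\pi G_x/\varphi)^2$.

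By independence, the centered variables $\psi_x(l_x)$ are projections of $a_w-\mathbb Ea_w$ onto mutually orthogonal subspaces. Since $0\le a_w\le2$, Bessel's inequality gives $\sum_x\operatorname{Var}\psi_x(l_x)\le1$. This completes Step 1.

*Step 2: $\sum_{x\in T_w}\gamma_x^2\le C$.* Let $x'$ be a child of $x\in T_w$. Whatever constant replaces $a_{x'}$, the variable $z_x$ has density at most $\varphi$ and is at most $1+\eta$. It is also independent of the endpoints outside $T_x$. Thus

$$\gamma_{x'}\le\varphi\int_0^{1+\eta}g_x(\alpha)\,d\alpha\le\varphi(G_x+5\eta\gamma_x).$$

Squaring and summing, we obtain

$$\sum_x\gamma_x^2\le1+2b\varphi^2\sum_xG_x^2+50b\varphi^2\eta^2\sum_x\gamma_x^2.$$

The last coefficient is less than $1/2$, which completes Step 2.

*Step 3: decay.* Summing over the children of $v$ gives a constant $K$ such that $\sum_{x\in T_v}\gamma_t(x,v)^2\le K$ for all $v$. Put $J=\lceil2K\rceil$. For each $v$, there is $j\in\{1,\dots,J\}$ for which the sum over $T_v(j)$ is at most $1/2$. By (5), for $r\ge J$,

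$$\sum_{x\in T_v(r)}\gamma_t(x,v)^2\le\frac12\max_y\sum_{x\in T_y(r-j)}\gamma_t(x,y)^2.$$

Induction on $r$ bounds the left side by $K2^{-\lfloor r/J\rfloor}$. □

Define linear operators by $(\Gamma_{t,r}\omega)_v=\sum_{x\in T_v(r)}\gamma_t(x,v)\omega_x$ and $\Gamma_t=\sum_r\Gamma_{t,r}$. Each vertex has at most one ancestor at a given distance. Proposition 2 and the Cauchy–Schwarz inequality therefore give

$$\|\Gamma_{t,r}\omega\|\le C\rho^r\|\omega\|,\qquad\|\Gamma_t\omega\|\le C\|\omega\|,\qquad\sum_{v:\,x\in T_v}\gamma_t(x,v)\le C.\tag{6}$$

To estimate the propagated widths, put

$$U^{t,r}_v=\sum_{x\in T_v(r)}h_xI_t(x,v),\qquad U^t_v=\sum_rU_v^{t,r}.$$

These variables do not depend on $l_v$. The function $z_v$ is nondecreasing in the weights at even distance below $v$ and nonincreasing in those at odd distance. Its extremes are thus attained at $s^0$ and $s^1$. Except at finitely many $t$, the derivatives along $s^t$ satisfy

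$$|z_v'|\le h_v+\sum_{p(w)=v}\mathbf 1\{z_w>0\}\,|z_w'|.$$

Induction gives $|z_v'|\le U_v^t$, and so

$$W_v\le\int_0^1U^t_v\,dt.\tag{7}$$

**Proposition 3.** *We have $\|U^t\|^2\le CH$ and $\|W\|^2\le CH$. Moreover, if $E_v$ are any events of probability at most $2b\varphi\sqrt\varepsilon$, then*

$$\sum_v\mathbb E\big[W_v^2\,\mathbf 1\{W_v>\sqrt\varepsilon\text{ or }E_v\}\big]\le C\varepsilon^cH.\tag{8}$$

**Proof.** Let $x,x'\in T_v(r)$ have lowest common ancestor $q$. The indicators $I_t(x,q)$ and $I_t(x',q)$ either both equal 1 or depend on different branches below $q$. By (5),

$$\mathbb E[I_t(x,v)I_t(x',v)]\le\gamma_t(x,q)\gamma_t(x',q)\gamma_t(q,v).$$

Grouping by the distance $j$ from $q$ to $v$, we get

$$\|U^{t,r}\|^2\le\sum_{j=0}^rC\rho^j\|\Gamma_{t,r-j}h\|^2\le C\rho^rH.$$

The first two claims follow from the triangle inequality and (7).

Let $r\ge0$ be the largest integer with $b^r\le\varepsilon^{-1/8}$. By (7), $W_v\le N_v+M_v$, where

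$$N_v=\sum_{j<r}h(T_v(j)),\qquad M_v=\int_0^1\sum_{j\ge r}U_v^{t,j}\,dt.$$

Here $\|M\|^2\le C\rho^rH\le C\varepsilon^cH$. The vector $N$ is deterministic, and

$$N_v\le\varepsilon b^r\le\tfrac12\sqrt\varepsilon,\qquad\|N\|^2\le rb^rH\le\varepsilon^{-1/4}H.$$

If $W_v>\sqrt\varepsilon$, then $W_v^2\le4M_v^2$. On $E_v$ we use $W_v^2\le2N_v^2+2M_v^2$. The sum in (8) is thus at most $6\|M\|^2+C\varepsilon^{1/4}H$. □

## 4. Simple Algorithm

Call two distinct critical vertices *linked* if all inner vertices of the path between them are safe. In a crowded block, each critical vertex is linked to a nearest other critical vertex of that block.

**Proposition 4.** *The expected number of linked pairs is at most $CH$.*

**Proof.** Put $\omega_v=\mathbb EW_v$. Then $\|\omega\|^2\le CH$, and $\mathbb E\chi_v\le\varphi\omega_v$ by (4).

First consider pairs $y,y'$ whose lowest common ancestor $q$ differs from both. The two branches below $q$ are independent. By (5), such a pair is linked with probability at most $\varphi^2\omega_y\gamma_0(y,q)\,\omega_{y'}\gamma_0(y',q)$. The total is at most $\varphi^2\|\Gamma_0\omega\|^2\le CH$.

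Next consider $y\in T_v\setminus\{v\}$. If the inner vertices are safe, then $I_t(y,v)=1$ for every $t$. Neither their safety nor $\chi_y$ depends on $l_v$. By (4) and (7), the pair is linked with probability at most

$$\varphi\int_0^1\sum_{x\in T_v}h_x\,\mathbb E[I_t(x,v)\,\chi_y\,I_t(y,v)]\,dt.$$

Fix $t$ and split the sum into two parts.

- The terms with $x\in T_y$ contribute at most $\mathbb E[U_y^t\chi_yI_t(y,v)]\le\varphi\gamma_t(y,v)\,\mathbb E[U^t_yW_y]$. By (6), their sum over $v$ and $y$ is at most $C\|U^t\|\,\|W\|\le CH$.
- For $x\notin T_y$, let $q$ be the lowest common ancestor of $x$ and $y$. Then $I_t(x,q)$ is independent of $\chi_yI_t(y,q)$. The term is therefore at most $h_x\gamma_t(x,q)\cdot\varphi\omega_y\gamma_t(y,q)\cdot\gamma_t(q,v)$. By (6), the total is at most $C\|\Gamma_th\|\,\|\Gamma_t\omega\|\le CH$. □

**Theorem 1.** *For all $b\ge2$ and $\varphi\ge1$ there are $C,c>0$ such that every $(b,\varphi,\varepsilon)$-random instance with $\varepsilon\le\varepsilon_0$ satisfies*

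$$cH\le\mathbb E\,opt_{\rm rand}\le\mathbb E\,opt\le\mathbb ER(\bar X)\le CH,\qquad\mathbb EB\le C\varepsilon^cH,$$

*and*

$$\mathbb ER(\bar X)\le(1+C\varepsilon^c)\,\mathbb E\,opt.$$

**Proof.** Propositions 1 and 3, together with (4), give $\mathbb ER(\bar X)\le\varphi\|W\|^2\le CH$.

The terms of $B$ with $W_v>\sqrt\varepsilon$ have expected sum at most $C\varepsilon^cH$, by (4) and (8). The number of terms is at most twice the number of linked pairs. Hence the remaining terms have expected sum at most $C\sqrt\varepsilon H$. This proves the bound on $\mathbb EB$.

For the lower bound, let $\xi_v=\pm h_v/2$ have independent fair signs. Averaging regret over the scenarios $m+\xi$ gives

$$opt_{\rm rand}\ge\mathbb E_\xi F^*(m+\xi)-F^*(m).$$

Add the perturbations one at a time. When the other weights are fixed, $F^*$ equals a constant plus $(s_v-\theta)^+$. Here $\theta$ is the sum of the values $a$ at the neighbors of $v$, after the tree is rerooted at $v$. Averaged over its sign, adding $\xi_v$ increases $F^*$ by

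$$\tfrac12\big(h_v/2-|m_v-\theta|\big)^+.$$

If $\theta\in[\varepsilon,1]$, the mean of this increase over $l_v$ is at least $h_v^2/(8\varphi)$.

Fix a neighbor $y$ of $v$. With probability at least $c$, we have $l_y\in[1/3,1/2]$, while all other vertices at distance 1 or 2 from $v$ have lower endpoints at most $\varepsilon_0$. Then

$$\tfrac13-2b\varepsilon_0\le\theta\le\tfrac12+(2b+1)\varepsilon_0,$$

so $\theta\in[\varepsilon,1]$. Summation over $v$ gives $\mathbb E\,opt_{\rm rand}\ge cH$. The final claim now follows from $R(\bar X)\le opt+B$. □

For large trees, the theorem also bounds the expected ratio. By (1), changing one $l_v$ changes $opt$ by at most 1, so $\operatorname{Var}opt\le n$. Chebyshev's inequality gives $opt\ge cH/2$ except with probability at most $Cn/H^2$. Since the ratio never exceeds 2 (we read $0/0$ as 1), equal widths $h_v=\varepsilon$ give

$$\mathbb E\big[R(\bar X)/opt\big]\le1+C\varepsilon^c+\frac{C}{\varepsilon^4n}.$$

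## 5. Randomized Solutions

Randomization reduces the optimal regret by a factor of at most 2 [5,6]. On our instances the factor has a limit that depends on neither the tree nor the densities.

**Theorem 2.** *In the setting of Theorem 1, suppose also that every density is $L$-Lipschitz on $[0,1]$. Then*

$$\left|\frac{\mathbb E\,opt}{\mathbb E\,opt_{\rm rand}}-\frac32\right|\le C(1+L)\varepsilon^c.$$

**Proof.** Let $J_v=1$ if $v$ is the root, or if the dynamic program on $T-T_v$ with weights $m$ does not select $p(v)$. Otherwise let $J_v=0$. This variable does not depend on $l_v$.

Suppose that $v$ is the only critical vertex of its block $Q$. Its proper ancestors in $Q$ are safe, so whether $p(v)\in X(s)$ does not depend on $s$. The value $a_v=0$ is attainable, and for the ancestors it has the same effect as deleting $T_v$. Hence $J_v=1$ exactly when $p(v)$ is never selected.

If $J_v=0$, one solution is optimal in $Q$ for all scenarios, and both robust optima vanish. The same holds in blocks without critical vertices.

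If $J_v=1$, there are two candidate solutions. By (2), their regrets are $z_v(s)^-$ and $z_v(s)^+$. Choosing the first with probability $\lambda$ gives maximal expected regret $\max\{\lambda|\underline z_v|,(1-\lambda)\overline z_v\}$. In both cases, the deterministic and randomized optima of $Q$ are therefore

$$D_v=J_v\min\{\overline z_v,|\underline z_v|\},\qquad D'_v=J_v\,\overline z_v|\underline z_v|/W_v.$$

Use these formulas for all critical vertices, and put $D_v=D_v'=0$ elsewhere. On a crowded block, both optima and both sums of these variables lie between 0 and $\sum_{v\in Q}\chi_vW_v$. Thus

$$\Big|opt-\sum_vD_v\Big|\le B,\qquad\Big|opt_{\rm rand}-\sum_vD'_v\Big|\le B.$$

Condition on all endpoints except $l_v$, and assume $W_v>0$. As $l_v$ crosses the window $(\overline S_v-W_v,\overline S_v]$, the value $\overline z_v$ crosses $(0,W_v]$. Now

$$\int_0^{W}\min\{x,W-x\}\,dx=\frac{W^2}4,\qquad\int_0^W\frac{x(W-x)}W\,dx=\frac{W^2}6.$$

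If neither 0 nor 1 is interior to the window, the density varies inside it by at most $LW_v$. The conditional mean of $D_v-\frac32D'_v$ then has absolute value at most $LW_v^3$. In every case this absolute value is at most $\varphi W_v^2$.

If $W_v\le\sqrt\varepsilon$ and 0 or 1 is interior to the window, then the event

$$E_v=\{\overline S_v\in(0,\sqrt\varepsilon)\cup(1,1+\sqrt\varepsilon)\}$$

occurs. The summands of $\overline S_v$ are independent, and each has density at most $\varphi$ on $(0,\infty)$. A union bound over the choice of a positive summand gives $\mathbb P(E_v)\le2b\varphi\sqrt\varepsilon$. By Proposition 3,

$$\big|\mathbb E\,opt-\tfrac32\mathbb E\,opt_{\rm rand}\big|\le\tfrac52\mathbb EB+L\sqrt\varepsilon\,\|W\|^2+C\varepsilon^cH.$$

The claim follows from Theorem 1. □

## 6. Rate of Convergence

A crowded block needs two near ties, so one might expect a relative error of order $\varepsilon$. This is false, because a tree can amplify uncertainty. The construction below imitates recursive majority, a standard amplifier of noise in Boolean functions [16].

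**Theorem 3.** *For every $\kappa>0$ there are $b$, $\varphi$ and a sequence of $(b,\varphi,\varepsilon_k)$-random instances with $\varepsilon_k\to0$ such that $\mathbb ER(\bar X)\ge(1+\varepsilon_k^\kappa)\,\mathbb E\,opt$.*

**Proof.** Choose $b$ so that $\Lambda=\sqrt b/20$ satisfies $\Lambda\ge5$ and $\Lambda^\kappa\ge2^{96}$. Put $\varphi=b^2$. For large $k$, let

$$\varepsilon=\varepsilon_k=(2^{20}\Lambda)^{-k},\qquad\tau=\tfrac14\,2^{-25k}.$$

*Step 1: the amplifier.* Say that a vertex is *concentrated* on an interval if its lower endpoint is uniform on that interval with probability $1-1/\varphi$, and uniform on $[0,1]$ otherwise. A *light* vertex is concentrated on $[0,1/b]$. It satisfies $\mathbb El\le0.6/b$ and $\mathbb El^2\le1/b^2$.

The tree $A_0$ is one light vertex of width $\varepsilon$. For $1\le j\le k$, the tree $A_j$ has a light root $x$ with a single child $y$, both of width zero. The children of $y$ are the roots of $b$ independent copies of $A_{j-1}$.

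Put $\mu=\mathbb E\underline S_y\le0.6$. We concentrate $y$ on the interval of length $2/\Lambda$ that starts at $(\mu-1/\Lambda)^+$. Its density is at most $\Lambda$, and it is at least $\Lambda/4$ at all non-negative points within $1/\Lambda$ of $\mu$. All densities are admissible.

Call a leaf *secure* if its entire path to $x$ is safe. For $A_j$, define the following quantities:

- $D=\overline a_x-\underline a_x$;
- $V$ is the total width of the leaves whose entire path to $x$ has $z(m)>0$;
- $\sigma$ is the total width of the secure leaves;
- $Z=D+V$ and $e=Z-2\sigma$.

For $j=0$ we have $D=V=\sigma=\varepsilon$ almost surely. For $j\ge1$, let a prime denote summation over the $b$ copies, and let $S_m$ be the sum of $a(m)$ at their roots. If the values $a$ at these roots sum to $S$, then $a_x=(l_x-(l_y-S)^+)^+$. Hence

$$\begin{aligned}
D&=\int_{\underline S_y}^{\overline S_y}\mathbf 1\{S<l_y<S+l_x\}\,dS,\\
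V&=V'\,\mathbf 1\{S_m<l_y<S_m+l_x\},\\
\sigma&=\sigma'\,\mathbf 1\{\overline S_y<l_y<\underline S_y+l_x\}.
\end{aligned}\tag{9}$$

Here $\overline S_y-\underline S_y=D'$. By induction, $\sigma\le D$ and $\sigma\le V$.

*Step 2: moments.* From (9), $Z\le Z'$ and $\mathbb E[Z\mid\text{copies}]\le(\Lambda/b)Z'$. With subscripts marking the level,

$$\mathbb EZ_j\le2\varepsilon\Lambda^j,\qquad\mathbb EZ_j^2\le\frac\Lambda b\,\mathbb E(Z')^2\le\Lambda\,\mathbb EZ_{j-1}^2+\Lambda b\,(\mathbb EZ_{j-1})^2.$$

If the last indicator in (9) equals 1, then $e=e'$. Otherwise $e=0$ unless $l_y$ lies in $[\underline S_y,\overline S_y]$ or in its translate by $l_x$, and in that case $e\le Z'$. Thus $\mathbb Ee_j\le\Lambda\,\mathbb Ee_{j-1}+2\Lambda\,\mathbb E(Z')^2$. Solving the recurrences gives

$$\mathbb EZ_k^2\le C\varepsilon^2\Lambda^{2k}=C2^{-40k},\qquad\mathbb Ee_k\le C2^{-40k}.\tag{10}$$

Next let $d_j=\mathbb E[D\,\mathbf 1\{l_x\le1/b\}]$ in $A_j$, so that $d_0\ge\varepsilon/2$. Fix one of the $b$ copies. Consider the sums of $\underline a$ and of $\overline a$ over the roots of the other copies. For large $k$, each sum has variance at most $4/b$ and mean within $2/b$ of $\mu$. By Chebyshev's inequality, both lie within $10/\sqrt b$ of $\mu$ with probability at least $1/2$, independently of the fixed copy.

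Suppose in addition that $l_x\le1/b$ and that the root of the fixed copy has lower endpoint at most $1/b$. Then $[\underline S_y,\overline S_y+l_x]$ lies within $1/\Lambda$ of $\mu$. By (9), the mean of $D$ over $l_y$ is then at least $\Lambda l_xD'/4$. We sum the contributions of the copies to $D'$ and use $\mathbb E[l_x\mathbf 1\{l_x\le1/b\}]\ge1/(4b)$. This gives

$$d_j\ge b\cdot\frac12\cdot\frac\Lambda4\cdot\frac1{4b}\,d_{j-1}=\frac\Lambda{32}\,d_{j-1},$$

so $d_k\ge2\tau$.

Call $A_k$ *good* if $l_x\le1/b$, $D\ge\tau$ and $e\le\tau/100$. By (10) and the Paley–Zygmund inequality, the first two conditions hold with probability at least $c2^{-10k}$. By Markov's inequality, the third fails with probability at most $C2^{-15k}$. Hence $A_k$ is good with probability at least $c2^{-10k}$ for large $k$. In that case $\sigma\ge D-e\ge0.99\tau$, and in particular $x$ is safe.

*Step 3: regret in a good amplifier.* Put $\alpha=a_x(m)$. Let $Y^1$ and $Y^0$ be the solutions for $m$ in $A_k$ and in $A_k-x$, respectively. Let $F^0(s)$ be the conventional optimum in $A_k-x$. Finally, let $\xi(s)\in[-\sigma/2,\sigma/2]$ be the sum of $s_v-m_v$ over the secure leaves. We need three facts.

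- The function $f(s)=F^0(s)-s(Y^0)$ does not depend on the secure leaves. Indeed, only critical vertices contribute to (2), and none of them lies above a secure leaf.
- All leaves are at even distance from $x$, so $a_x(s)-\xi(s)$ does not depend on the secure leaves. Its range has length $D-\sigma$. Hence $|a_x(s)-\alpha-\xi(s)|\le D-\sigma$.
- The set $Y^1\triangle Y^0$ consists of the vertices whose entire path to $x$ has $z(m)>0$, and those at even distance belong to $Y^1$. Hence $|s(Y^1)-s(Y^0)-\alpha-\xi(s)|\le V-\sigma$.

For $i,j\in\{0,1\}$, put $r(i,j)=\max_s\{F^0(s)+ja_x(s)-s(Y^i)\}$. The three facts imply

$$\Big|r(i,j)-\max f-(j-i)\alpha-|j-i|\frac\sigma2\Big|\le e.\tag{11}$$

*Step 4: the instance.* Take two independent amplifiers, now distinguished by subscripts 1 and 2. Join their roots by a path $x_1,v_1,v_2,x_2$, and root the tree at $v_1$. The two new vertices have width zero and uniform lower endpoints.

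Suppose that both amplifiers are good and that

$$0<l_{v_2}-\alpha_2<l_{v_1}-\alpha_1<\tau/100.$$

Since $\alpha_i\le1/b$ in a good amplifier, this has probability at least $c2^{-20k}\tau^2$. The simple algorithm then returns $\bar X=\{v_1\}\cup Y_1^0\cup Y_2^1$. We compare it with $X'=Y_1^1\cup Y_2^1$, using

$$F^*=F_1^0+F_2^0+\max\{l_{v_1}+a_{x_2},\ a_{x_1}+l_{v_2},\ a_{x_1}+a_{x_2}\}.$$

With $f^*=\max f_1+\max f_2$, inequality (11) gives

$$R(\bar X)\ge r_1(0,1)+r_2(1,0)+l_{v_2}-l_{v_1}\ge f^*+\frac{\sigma_1+\sigma_2}2-0.03\tau,$$

while

$$\begin{aligned}
R(X')&=\max\{r_1(1,0)+r_2(1,1)+l_{v_1},\ r_1(1,1)+r_2(1,0)+l_{v_2},\ r_1(1,1)+r_2(1,1)\}\\
&\le f^*+\frac{\max\{\sigma_1,\sigma_2\}}2+0.03\tau.
\end{aligned}$$

The difference is at least $\tau/3$. Therefore $\mathbb E[R(\bar X)-opt]\ge c2^{-95k}$.

On the other hand, $H=2b^k\varepsilon^2\le2$, so $\mathbb E\,opt\le C$ by Theorem 1. Since $\varepsilon_k^\kappa\le2^{-96k}$, the claim holds for all large $k$. □

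## 7. Bipartite Graphs

We finally show that bounded degree and bipartiteness are not enough for Theorem 1. The construction replaces each vertex of a four-vertex path by a large layer that is selected almost as a whole.

**Theorem 4.** *For every $\delta\in(0,1/100)$ there is $\Delta$ with the following property. For every $\varepsilon\in(0,\delta]$ there is a bipartite graph of maximum degree at most $\Delta$ such that, with independent uniform $l_v\in[0,1]$ and all widths equal to $\varepsilon$,*

$$\mathbb ER(\bar X)\ge(2-30\delta)\,\mathbb E\,opt>0.$$

**Proof.** For some $d=d(\delta)$ and infinitely many $N$, there is a $d$-regular graph on $N$ vertices in which any two vertex sets of size at least $\delta^2N$ are joined by an edge. This follows from the expander mixing lemma applied to Ramanujan graphs [17].

Take four copies $V_1,\dots,V_4$ of its vertex set. Join $x\in V_i$ to $y\in V_{i+1}$ whenever $xy$ is an edge. The result is bipartite, with maximum degree $\Delta=2d$. For an integer $j$ with $|j|\le\delta N$, delete the first $j$ vertices of $V_1$ and $V_4$ if $j\ge0$, and the first $-j$ vertices of $V_2$ and $V_3$ otherwise. Put

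$$P_1=V_1\cup V_3,\qquad P_2=V_1\cup V_4,\qquad P_3=V_2\cup V_4.$$

An independent set has *type $i$* if it has fewer than $\delta^2N$ vertices in each layer outside $P_i$. By expansion, every independent set has at least one type. Let $F_i$ be the largest $m$-weight of a set of type $i$, attained by $Y_i$. Then

$$m(P_i)\le F_i\le m(P_i)+3\delta^2N,$$

and $\mathbb EF_1=\mathbb EF_3$ by symmetry.

The difference $\mathbb EF_1-\mathbb EF_2$ is within $3\delta^2N$ of $j(1+\varepsilon)/2$. It changes by at most 3 when $j$ changes by one. For large $N$, we can therefore fix $j$ so that it lies in $[N^{2/3},N^{2/3}+3]$.

By the bounded differences inequality [18], the following hold with probability $1-o(1)$: each $F_i$ is within $N^{3/5}$ of its mean, and at most $5\delta N$ vertices have $l_v\le\delta$. We work on this event. The $F_i$ then differ by $o(N)$, and $F_1>F_2$. So $\bar X$ is almost surely $Y_1$ or $Y_3$.

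Every set $Y$ of type $i$ satisfies

$$m(Y)\le F_i-\delta\big(|P_i\setminus Y|-5\delta N\big)+3\delta^2N.$$

Together with $|Y\setminus P_i|\le2\delta^2N$, this gives

$$|Y\triangle P_i|\le9\delta N+\frac{F_i-m(Y)}\delta.\tag{12}$$

Since $|P_1\triangle P_3|\ge(4-2\delta)N$, it follows that $|Y_1\triangle Y_3|\ge(4-20\delta)N$. By (1),

$$R(\bar X)\ge(2-10\delta)\varepsilon N-o(N).$$

On the other hand, $|P_i\triangle P_2|\le2N$. For $Y$ of type $i$, inequality (12) and $\varepsilon\le\delta$ give

$$m(Y)-m(Y_2)+\frac\varepsilon2|Y\triangle Y_2|\le F_i-F_2+(1+9\delta)\varepsilon N.$$

Hence $opt\le R(Y_2)\le(1+9\delta)\varepsilon N+o(N)$.

Regrets are always $\mathcal O(N)$, so both estimates also hold for the expectations. Since $(2-10\delta)/(1+9\delta)>2-30\delta$ and $opt\ge R(\bar X)/2$, a sufficiently large $N$ proves the theorem. □

## 8. Conclusions

Restriction to trees does not improve the worst-case ratio of the simple algorithm, but it changes its behavior on narrow random intervals. For bounded degree and densities bounded above and below, the ratio of expectations tends to 1 uniformly over all trees. On bipartite graphs of bounded degree it can remain close to 2. On trees, the accuracy is certified in linear time by the bound $R(\bar X)-B$. For Lipschitz densities, the bound from the randomized problem certifies only $3/2$ in the limit.

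The results are asymptotic in $\varepsilon$, and the constants we obtain are poor. They do not cover the wide intervals used in the experiments of [1], although Proposition 1 applies to those instances too. We have not determined the best exponent for uniform densities, nor whether Theorem 1 extends to planar graphs or to graphs of bounded treewidth.
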